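# Recovering Demand Without an Anomaly Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phantom inventory depresses sales, so a retailer looking for it must first work out what sales should have been. Farias, Li and Peng showed how to do this from one store-by-SKU snapshot when demand is a low-rank Poisson matrix, anomalies strike uniformly, and their effect follows one parametric law. We ask whether any such law is needed. We give every entry its own unknown anomaly probability, at most $p<1$, and its own unknown anomaly distribution, and require only that anomalies reduce sales.

Demand remains recoverable, and we find the minimax relative error with its exact constant. Let $K=\log s/\log\log s$, where $s$ is the number of observations per parameter. The error is asymptotic to $\log\frac1{1-p}/(2K)$ under arbitrary censoring, and to $\operatorname{artanh}^2(\sqrt p)/(2K^2)$ under outages of arbitrary length. No incoherence or conditioning assumption is needed. Polynomial-time algorithms attain these rates at every rank, and the constants at bounded rank. We also determine, to first order in the exponent, the minimax regret of detecting long outages whose law is nonparametric.

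*Key words:* phantom inventory, anomaly detection, matrix completion, one-sided contamination, exact minimax risk

## 1. Introduction

Suppose that a product (SKU) sold two units at a store this week. Perhaps only two customers wanted it. Perhaps five did, and the shelf stood empty for days while the inventory system showed stock. The second event is called *phantom inventory*. To tell the two apart we need the product's expected demand, which must be inferred from sales at other stores and of other products. Those sales suffer from phantom inventory too.

Farias, Li and Peng (2020), henceforth FLP, break this circle by modeling the anomalies. Expected demands form a low-rank matrix $M^*$. Every entry is anomalous with the same probability, and anomalous sales come from a known parametric family. Expected sales are then a scalar multiple of $M^*$, and the scalar is fitted by matching moments. FLP argue that some such model is required, since arbitrary anomalies together with noise destroy identification.

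Yet theft, misplacement and restocking delays vary across stores and products. It is worth seeing why three natural ways of dropping the model fail:

1. **De-noise the sales.** This targets expected sales, which now differ from $M^*$ by a separate unknown factor at every entry.
2. **Use a robust loss.** The anomalies all point downward and are no larger than the Poisson noise. Medians and Huber losses therefore retain a constant bias.
3. **Discard the zeros.** This handles a shelf that is empty all week, but not one that empties on Thursday.

**One-Sided Anomalies:** We do know one thing for free: an empty shelf never increases its product's sales. *Is that alone enough to recover demand, and what does the absence of a model cost?*

**This Paper:** We allow each entry its own anomaly probability and its own anomaly distribution, and make three contributions.

1. **The exact price of having no model.**

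   **Theorem (Informal).** *Let $M^*$ be $n\times n$ with bounded rank and entries in a fixed positive interval. Suppose each entry is anomalous with probability at most $p<1$. The minimax average relative error is asymptotic to*
   $$\frac12\log\frac1{1-p}\cdot\frac{\log\log n}{\log n}\qquad\text{or}\qquad\frac12\operatorname{artanh}^2(\sqrt p)\left(\frac{\log\log n}{\log n}\right)^2,$$
   *according to whether anomalies censor sales arbitrarily or switch them off for part of the period.*

2. **Efficient algorithms.** A projected descent method attains these rates at every rank without knowing $p$. A second method attains the constants, in polynomial time when the rank is bounded.

3. **Detection.** Under arbitrary outages, we asymptotically match the error rates of a test that knows the whole model. For the cost function of FLP, with long outages whose laws have low rank, the minimax regret is $\exp\{-(c+o(1))\log n/\log\log n\}$ for an explicit $c$. Their polynomial regret thus depends essentially on the parametric assumption.

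Section 2 states the model and results, and Section 3 the algorithms. Section 4 outlines the arguments, and Section 5 concludes. Complete proofs are in the appendices.

### 1.1. Related Literature

**Inventory Inaccuracies and Matrix Anomaly Detection:** DeHoratius and Raman (2008) document inaccurate records, and FLP introduce the cross-sectional formulation that we use. Robust PCA tolerates arbitrary outlier values when there is no noise (Candès et al. 2011). Table 1 summarizes the closest results with noise. Work on under-counted data, such as Ibrahim et al. (2023), models the undercount through observed attributes.

| | Anomalies allowed | Error bound |
|---|---|---|
| Klopp et al. (2017) | arbitrary positions, bounded values | does not vanish |
| Chen et al. (2021), d'Orsi et al. (2021) | symmetric in sign | polynomial |
| López et al. (2022) | false zeros, uniform positions | polynomial |
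| FLP | one parametric law, uniform positions | polynomial |
| This paper | one-sided, entry-specific probabilities and laws | logarithmic, exact constant |

*Table 1. Recovery of $M^*$ when the noise level and the anomaly fraction are constant.*

**Structured Contamination:** The closest statistical work is Carpentier et al. (2021). They estimate a *single Gaussian mean* under one-sided contamination and find the minimax rates up to constants. Our first two anomaly classes are Poisson counterparts of theirs, and our constants have the same order in $p$ as their rates. We take from them the idea of testing a candidate value with a Chebyshev polynomial. Our task is different in that each demand is observed at most once, so there is no sample over which to average such a test.

Polynomial estimators and moment-matching lower bounds go back at least to Lepski et al. (1999); see Wu and Yang (2019) for counts. The scale $\log n/\log\log n$ is familiar from Poisson mixtures (Roueff and Rydén 2005). Logarithmic rates also arise under other contamination models (Ma et al. 2024, Diakonikolas et al. 2026). In the latter there is evidence that efficient algorithms cannot attain them.

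Our algorithms use max-norm constraints (Srebro and Shraibman 2005) and online gradient descent (Zinkevich 2003), the latter in the spirit of learning under Massart noise (Chen et al. 2020). The exact constants use a pigeonhole argument across complexity levels, as in proofs of regularity lemmas (Frieze and Kannan 1999).

**Notation:** We write $\operatorname{avg}$ for the average over all $nm$ entries, $\circ$ for the entrywise product, $\langle U,V\rangle=\operatorname{avg}(U\circ V)$ and $\|U\|^2=\langle U,U\rangle$. Scalar functions act entrywise. Let $[x]$ be $x$ truncated to $[0,1]$, and let $(x)_k=x(x-1)\cdots(x-k+1)$. The max-norm is
$$\gamma_2(W)=\min_{W=UV^\top}\|U\|_{2,\infty}\|V\|_{2,\infty},$$
where $\|\cdot\|_{2,\infty}$ is the largest Euclidean norm of a row. Constants $C,c>0$ may change between lines and depend only on the fixed parameters $\ell,L,p,a$ below.

## 2. Model and Main Results

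There are $n$ stores and $m$ SKUs, with $n\ge m$ after transposing if necessary. Fix $0<\ell<L$ and $p,a\in(0,1)$, and put $q=1-p$.

**Assumptions on $M^*$:** The demand matrix has entries in $[\ell,L]$ and rank at most $r$.

**Assumptions on the Anomalies:** Let $X_{ij}$ be the sales and $B_{ij}$ the anomaly indicator. The pairs $(X_{ij},B_{ij})$ are independent, and $q_{ij}:=\mathbb P(B_{ij}=0)\ge q$. Given $B_{ij}=0$, we have $X_{ij}\sim\mathrm{Poisson}(M^*_{ij})$. We study three nested classes:

- **Censoring, $\mathcal C$.** Given $B_{ij}=1$, the law of $X_{ij}$ is any law on the non-negative integers that is stochastically dominated by $\mathrm{Poisson}(M^*_{ij})$. One example is the minimum of demand and an unknown shelf stock.
- **Outages, $\mathcal T$.** The product is available for a random fraction $\tau_{ij}\in[0,1]$ of the period. Given $\tau_{ij}$, we have $X_{ij}\sim\mathrm{Poisson}(\tau_{ij}M^*_{ij})$ and $B_{ij}=\mathbf 1\{\tau_{ij}<1\}$.
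- **Long outages, $\mathcal T_a$.** In addition, $\tau_{ij}\in[0,a]\cup\{1\}$.

These laws are unknown, may differ at every entry, and may depend on $M^*$. The phantom inventory example of FLP is the case where all $\tau_{ij}$ share one two-point law. Some randomness in the anomaly positions is necessary, since halving a fixed set of rows of $M^*$ leaves its rank unchanged.

We observe $X$ on a set $\Omega$ that contains each entry with probability $p_O$, independently of everything else. Algorithms may use $\ell,L,r,p_O,p,a$. Define
$$s=\frac{mp_O}{r},\qquad K=\frac{\log s}{\log\log s},\qquad\rho=\frac{(1+\sqrt{1-a})^2}{a}.$$
Up to a constant, $s$ is the number of observations per parameter of $M^*$. All asymptotics are as $s\to\infty$, uniformly over the remaining parameters and over instances.

### 2.1. The Error and Cost Functions

We measure a demand estimate by its average relative error, on a logarithmic scale:
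$$\mathrm{err}(\hat M)=\mathbb E\operatorname{avg}\big|\log(\hat M_{ij}/M^*_{ij})\big|.$$

For detection we follow FLP. At an observed entry, a false alarm costs $c^{(0)}_{ij}$ and a missed anomaly costs $c^{(1)}_{ij}$. Both are known and lie in $[0,1]$. The *cost* of a detector is its expected total cost divided by $\mathbb E|\Omega|$ (FLP divide by $|\Omega|$). Its *regret* is its excess cost over the best detector that knows $M^*$ and all the anomaly laws.

### 2.2. Our Main Results

Define
$$\mathcal R(\mathcal C)=\frac{\log(1/q)}{2K},\qquad\mathcal R(\mathcal T)=\frac{\operatorname{artanh}^2(\sqrt p)}{2K^2},\qquad\mathcal R(\mathcal T_a)=\rho^{-K}.$$
We count semidefinite programs as solvable in polynomial time and ignore numerical precision.

**Theorem 1.**

(a) *In each of the three classes, Algorithm 1 runs in polynomial time and has error $O(\mathcal R)$.*

(b) *In $\mathcal C$ and $\mathcal T$, Algorithm 2 has error at most $(1+o(1))\mathcal R$. It can be run in polynomial time if $r=o(K/\log K)$.*

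Three comments:

1. The error vanishes whenever $s\to\infty$, even if 99% of the entries are anomalous.
2. The proof of (b) gives more. With probability tending to one, all but a vanishing fraction of the entries have relative error at most $(1+o(1))\mathcal R$.
3. The constants in (b), and the exponent for $\mathcal T_a$, are optimal:

**Proposition 1.** *Every estimator has worst-case error at least $(1-o(1))\mathcal R$ in $\mathcal C$ and $\mathcal T$, and at least $\rho^{-(1+o(1))K}$ in $\mathcal T_a$.*

Recovering demand already suffices for detection at a prescribed false alarm rate.

**Corollary 1.** *Fix $\alpha\in(0,1)$ and work in $\mathcal T$. At each entry, consider the most powerful level-$\alpha$ test of $B_{ij}=0$ that knows the whole instance. There is a polynomial-time detector whose false and true positive rates differ from that test's by $O(K^{-2})$, in absolute value averaged over entries.*

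Minimizing cost also requires learning how likely an anomaly is. We say that the outage laws have *low rank* if the matrix $(\mathbb P(\tau_{ij}>v))_{ij}$ has rank at most $r$ for every $v\in[0,1)$. This allows an arbitrary law for each store, or for each SKU, or store-specific mixtures of $r$ unknown SKU-specific laws.

**Theorem 2.** *Fix $r$. In $\mathcal T_a$ with low-rank outage laws, a polynomial-time detector has regret $O(K^2\rho^{-K})$.*

**Proposition 2.** *Fix $r$, and consider the worst-case regret of any detector over instances and costs.*

(a) *In the setting of Theorem 2, it is at least $\rho^{-(1+o(1))K}$.*

(b) *It is at least $(nmp_O)^{-o(1)}$ even if all entries share one outage law.*

(c) *It is at least a constant if we drop the low-rank condition on the laws, or replace $\mathcal T_a$ by $\mathcal T$.*

For example, if every outage lasts at least a quarter of the period, the minimax regret is $3^{-(1+o(1))K}$.

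## 3. Our Algorithms

### 3.1. Preliminaries: Testing a Single Entry

We first build a statistic whose mean reveals whether a guess $t$ for $M^*_{ij}$ is too low. For a polynomial $P(z)=\sum_k\beta_kz^k$, let
$$\psi(x;t)=\sum_k\beta_k\,(x)_k\,t^{-k},\qquad A_{ij}(t)=\mathbb E\,\psi(X_{ij};t).$$
If $X\sim\mathrm{Poisson}(\lambda)$, then $\mathbb E\,\psi(X;t)=P(\lambda/t)$. We want $P$ to be at most one on $[0,1]$ and to rise steeply beyond.

Let $S_d(z)=(1+T_d(2z-1))/2$, where $T_d$ is the Chebyshev polynomial. Then
$$S_d(\cos^2\theta)=\cos^2(d\theta),\quad S_d(\cosh^2\theta)=\cosh^2(d\theta),\quad S_d(z)=4^{d-1}\prod_{k=1}^d(z-\zeta_k),\tag{1}$$
with all $\zeta_k\in[0,1)$. We have $\cosh^2\theta\ge1+\theta^2$, and $\cosh^2\theta=1/a$ when $e^{2\theta}=\rho$. Hence
$$S_d(1+u)\le\cosh^2(d\sqrt u)\ \text{ for }u\ge0,\qquad\rho^d/4\le S_d(1/a)\le\rho^d.\tag{2}$$

We take $d=\lfloor K\rfloor$ and
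$$P(z)=z^d\ \text{ in }\mathcal C,\qquad P(z)=S_d(z)\ \text{ in }\mathcal T,\qquad P(z)=(z-1)S_d(z/a)\ \text{ in }\mathcal T_a.$$
In the first two classes, for $v>1$, let $\delta(v)>0$ solve $P(e^{\delta(v)})=v$. That is,
$$\delta(v)=\frac{\log v}{d}\ \text{ in }\mathcal C,\qquad\delta(v)=2\log\cosh\frac{\operatorname{arccosh}\sqrt v}{d}\ \text{ in }\mathcal T.\tag{3}$$
Since $\operatorname{arccosh}(q^{-1/2})=\operatorname{artanh}\sqrt p$, we have $\delta(1/q)\sim2\mathcal R$ in both.

**Lemma 1.** *Let $y=M^*_{ij}/t$, and let $s$ be large.*

(a) *In $\mathcal C$ and $\mathcal T$, we have $0\le A_{ij}(t)\le1$ if $y\le1$, and $qP(y)\le A_{ij}(t)\le P(y)$ if $y\ge1$.*

(b) *In each class there is a $\delta_0=O(\mathcal R)$ such that $A_{ij}(t)\le1$ if $y\le1$, $A_{ij}(t)\ge-3$ if $y\ge1$, and $A_{ij}(t)\ge3$ if $y\ge e^{\delta_0}$.*

The statistic is very noisy, but the degree is just low enough for the noise to average out. Let
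$$\Lambda(x)=3+\sum_k|\beta_k|(1+k/\ell)\ell^{-k}(x)_k,$$
so that $3+|\psi|+|\partial_t\psi|\le\Lambda(x)$ for $t\ge\ell$.

**Lemma 2.** *There is a $\sigma\ge1$ such that $\mathbb E\Lambda(X_{ij})^2\le\sigma^2$, $\mathbb E(X_{ij})_k^2\le\sigma^2$ for $k\le d+1$, and*
$$\eta:=\sigma/\sqrt s\le\exp\{CK-\tfrac12K\log\log\log s\}.$$

In particular, $e^{C'K}\eta\to0$ for every constant $C'$.

### 3.2. Algorithm Overview

Let $I_{ij}=\mathbf 1\{(i,j)\in\Omega\}/p_O$, and let
$$\mathcal W=\{W\in[\ell,L]^{n\times m}:\gamma_2(W)\le L\sqrt r\}.$$
This convex set contains $M^*$ (Appendix A). The first algorithm moves each entry in the direction its test suggests, then projects.

> **Algorithm 1 (Descent).**
> 1. Set $W^1\equiv\ell$, $G^2=1+\|I\circ\Lambda(X)\|^2$ and $\kappa=L/(G\sqrt m)$.
> 2. Define $\Psi(W)_{ij}=I_{ij}\,(2-\psi(X_{ij};W_{ij}))$. For $k=1,\dots,m$, let $W^{k+1}$ be the Euclidean projection of $W^k-\kappa\Psi(W^k)$ onto $\mathcal W$.
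> 3. Output $\hat M=\frac1m\sum_{k=1}^mW^k$.

Its analysis controls only the average error and loses a constant factor. The second algorithm asks, for each of many thresholds, which entries lie above it. It answers at $J$ levels of complexity and averages the answers.

> **Algorithm 2 (Ladder).**
> 1. Set $h=K^{-3}$, $N=\lceil h^{-1}\log(L/\ell)\rceil$, $\epsilon=J^{-1/2}$ and $\delta=\delta((1+2\epsilon)/q)$.
> 2. For $k=1,\dots,N$, set $Z^k_{ij}=I_{ij}\,(\psi(X_{ij};\ell e^{kh})-1-\epsilon)$.
> 3. For each $k$ and $b=1,\dots,J$, let $\hat w^{k,b}$ maximize $\langle w,Z^k\rangle$ over $w\in\mathcal K_{k,b}$.
> 4. Output $\hat M=\ell\exp(\hat u)$, where $\hat u=\frac\delta2+\frac hJ\sum_{k,b}\hat w^{k,b}$.

### 3.3. Algorithm Details

**The Convex Ladder:** If $r=o(K/\log K)$, take $J=\lceil K/(r\log K)\rceil$, $\Gamma=(1+2L/(\ell h))^r$ and
$$\mathcal K_{k,b}=\{w\in[0,1]^{n\times m}:\gamma_2(w)\le(2\Gamma)^b\}.$$
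Step 3 then consists of polylogarithmically many semidefinite programs.

**The General Ladder:** For arbitrary $r$, take $J=\lceil K\rceil$ and $\varphi_v(t)=[(\log(t/\ell)-v)/h]$. Set $\mathcal K_{k,1}=\varphi_{kh+\delta}(\mathcal W)$ and
$$\mathcal K_{k,b+1}=\big\{\max(w',\min(w,w'')):\ w\in\mathcal K_{k,b},\ w'\in\mathcal K_{k,1},\ w''\in\varphi_{kh-h}(\mathcal W)\big\}.$$
These sets are compact. We do not claim that they can be searched efficiently.

**The Detectors:** Split $\Omega$ into two folds by fair coin flips. Entries in each fold are classified using estimates computed from the other. Let $\hat M$ be the output of Algorithm 1, and let $\operatorname{poi}(\cdot\,;t)$ be the Poisson mass function.

For Corollary 1, flag an entry with probability $\pi_{\hat M_{ij}}(X_{ij})$, where
$$\pi_t(x)=\left[\frac{\alpha-\mathbb P(\mathrm{Poisson}(t)<x)}{\operatorname{poi}(x;t)}\right].$$

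For Theorem 2, proceed as follows.

1. For $0\le k\le d$, let $\hat\mu_k$ be the projection of $I\circ(X)_k$ onto $\{\gamma_2\le\sqrt r(L\sqrt r)^k\}$.
2. For $x\le\log s$, let $\hat F(x)$ be the projection of $I\circ\mathbf 1\{X=x\}$ onto $\{\gamma_2\le\sqrt r\,e^{2L\sqrt r}\}$. For larger $x$, set $\hat F(x)=0$.
3. Write $Q(z)=S_d(z/a)/S_d(1/a)=\sum_k\beta'_kz^k$, and set $\hat q_{ij}=\big[\sum_k\beta'_k\,\hat\mu_{k,ij}\,\hat M_{ij}^{-k}\big]$.
4. Flag $(i,j)$ if $\hat g_{ij}(X_{ij})\le0$, where
$$\hat g_{ij}(x)=(c^{(0)}_{ij}+c^{(1)}_{ij})\,\hat q_{ij}\operatorname{poi}(x;\hat M_{ij})-c^{(1)}_{ij}\hat F_{ij}(x).$$

## 4. Proof Sketches

**Descent:** By Lemma 1, the expected step at each entry points toward $M^*_{ij}$, except in a window of width $O(\mathcal R)$. This is all that the analysis of online gradient descent needs. The matrix of expected steps need not have low rank.

**The Ladder:** The expected test has the correct sign outside a window of logarithmic width $\delta$. Inside the window, the anomalies control the sign. At any single complexity level, the optimizer may sacrifice entries outside the window in order to fit those inside. However, its mistakes can be repaired at the next level. They are therefore bounded by the gain in optimal value between consecutive levels, and these gains telescope. Averaging over levels places almost every entry in its window. Recentering then gives error $\delta/2$.

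**Lower Bounds:** Extrapolation from Chebyshev nodes yields two outage models whose demands are a full window apart and whose first $(1+o(1))K$ moments agree. About $s$ observations cannot distinguish them.

## 5. Conclusion

Low-rank demand can be recovered from one snapshot with no anomaly model beyond one-sidedness and a bound on anomaly probabilities. The price is a logarithmic rate, whose constant we have determined. Two questions remain.

- **Finite samples.** Our results are asymptotic, and the remainder bound in Lemma 2 improves very slowly. We report no experiments and make no claim about performance at retail sizes.
- **Constants at large rank.** The optimal rate is efficiently attainable at every rank. We do not know whether the optimal constant is.

## References

Candès EJ, Li X, Ma Y, Wright J (2011) Robust principal component analysis? *J. ACM* 58(3).

Carpentier A, Delattre S, Roquain E, Verzelen N (2021) Estimating minimum effect with outlier selection. *Ann. Statist.* 49(1). arXiv:1809.08330.

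Chen S, Koehler F, Moitra A, Yau M (2020) Classification under misspecification: Halfspaces, generalized linear models, and evolvability. *NeurIPS*.

Chen Y, Fan J, Ma C, Yan Y (2021) Bridging convex and nonconvex optimization in robust PCA: Noise, outliers and missing data. *Ann. Statist.* 49(5).

DeHoratius N, Raman A (2008) Inventory record inaccuracy: An empirical analysis. *Management Sci.* 54(4).

Diakonikolas I, Gao C, Kane DM, Pensia A, Xie D (2026) Robust regression with adaptive contamination in response: Optimal rates and computational barriers. arXiv:2604.04228.

d'Orsi T, Liu CH, Nasser R, Novikov G, Steurer D, Tiegel S (2021) Consistent estimation for PCA and sparse regression with oblivious outliers. *NeurIPS*.

Farias VF, Li AA, Peng T (2020) Fixing inventory inaccuracies at scale. arXiv:2006.13126.

Frieze A, Kannan R (1999) Quick approximation to matrices and applications. *Combinatorica* 19(2).

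Ibrahim S, Fu X, Hutchinson R, Seo E (2023) Under-counted tensor completion with neural incorporation of attributes. arXiv:2306.03273.

Klopp O, Lounici K, Tsybakov AB (2017) Robust matrix completion. *Probab. Theory Related Fields* 169.

Ledoux M, Talagrand M (1991) *Probability in Banach Spaces* (Springer).

Lepski O, Nemirovski A, Spokoiny V (1999) On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.

Linial N, Mendelson S, Schechtman G, Shraibman A (2007) Complexity measures of sign matrices. *Combinatorica* 27(4).

López OF, Dunlavy DM, Lehoucq RB (2022) Zero-truncated Poisson regression for sparse multiway count data corrupted by false zeros. arXiv:2201.10014.

Ma T, Verchand KA, Berrett TB, Wang T, Samworth RJ (2024) Estimation beyond missing (completely) at random. arXiv:2410.10704.

Meir R, Zhang T (2003) Generalization error bounds for Bayesian mixture algorithms. *J. Mach. Learn. Res.* 4.

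Roueff F, Rydén T (2005) Nonparametric estimation of mixing densities for discrete distributions. *Ann. Statist.* 33(5).

Srebro N, Shraibman A (2005) Rank, trace-norm and max-norm. *COLT*.

Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47(2).

Zinkevich M (2003) Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

## Appendix A. Tools and Proofs of Lemmas 1 and 2

We use the following standard facts. Throughout, $\xi$ denotes independent uniform signs.

- **Max-norm** (see Linial et al. 2007). The function $\gamma_2$ is a norm with semidefinite-representable balls, and $\gamma_2(W)\le\sqrt{\operatorname{rank}W}\,\max|W_{ij}|$. Tensoring factorizations gives $\gamma_2(U\circ V)\le\gamma_2(U)\gamma_2(V)$.
- **Grothendieck's inequality.** $\sum_{ij}W_{ij}Z_{ij}\le2\gamma_2(W)\max x^\top Zy$, where the maximum is over sign vectors $x,y$.
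- **Symmetrization** (Ledoux and Talagrand 1991). For independent random functions $f_k$, we have $\mathbb E\sup_w\sum_k(f_k(w)-\mathbb Ef_k(w))\le2\,\mathbb E\sup_w\sum_k\xi_kf_k(w)$.
- **Contraction** (Meir and Zhang 2003). If each $f_k:\mathbb R\to\mathbb R$ is $\lambda_k$-Lipschitz, then $\mathbb E\sup_w\sum_k\xi_kf_k(w_k)\le\mathbb E\sup_w\sum_k\xi_k\lambda_kw_k$ over any bounded set of vectors $w$.

**Lemma 3.** *If $Z$ has independent centered entries of variance at most $v^2$, then $\mathbb E\sup_{\gamma_2(W)\le1}\langle W,Z\rangle\le6v/\sqrt m$.*

*Proof.* Let $Z_i$ be the rows of $Z$. Symmetrization over rows, followed by contraction, gives
$$\mathbb E\max_{y\in\{\pm1\}^m}\sum_i|Z_i\cdot y|\le nv\sqrt m+2\,\mathbb E\max_y\sum_i\xi_i\,Z_i\cdot y\le nv\sqrt m+2mv\sqrt n.$$
This is at most $3nv\sqrt m$. Apply Grothendieck's inequality and divide by $nm$. ∎

*Proof of Lemma 1.* (a) The function $(x)_d$ is non-negative and non-decreasing on the non-negative integers. In $\mathcal C$ this gives $qy^d\le A_{ij}(t)\le y^d$. In $\mathcal T$ we have $A_{ij}(t)=\mathbb ES_d(\tau_{ij}y)$. By (1), $S_d$ maps $[0,1]$ into itself and increases from $1$ on $[1,\infty)$. The claim follows because $\mathbb P(\tau_{ij}=1)\ge q$.

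(b) In $\mathcal C$ and $\mathcal T$, take $\delta_0=\delta(3/q)$. In $\mathcal T_a$, take $\delta_0=24\rho^{-d}/q$ and note that $A_{ij}(t)=\mathbb E\{(\tau_{ij}y-1)S_d(\tau_{ij}y/a)\}$. This is non-positive if $y\le1$. If $y\ge1$, separating $\tau_{ij}=1$ from $\tau_{ij}\le a$ gives
$$A_{ij}(t)\ge q(y-1)S_d(y/a)-S_d(y).$$
For $y\le1+d^{-2}$, (2) bounds this below by $q(y-1)\rho^d/4-3$, which gives both remaining claims in that range. For $y>1+d^{-2}$, the product formula in (1) gives $S_d(y/a)\ge a^{-d}S_d(y)$. Hence $A_{ij}(t)\ge(qd^{-2}a^{-d}-1)S_d(y)\ge3$ for large $d$. ∎

*Proof of Lemma 2.* Each $X_{ij}$ is stochastically dominated by $Y\sim\mathrm{Poisson}(L)$. The identity $(x)_k^2=\sum_{l=0}^k\binom kl^2l!\,(x)_{2k-l}$ gives
$$\mathbb E(X_{ij})_k^2\le\mathbb E(Y)_k^2\le4^kk!\max(1,L)^{2k}.$$
By (1), $\sum_k|\beta_k|\le C^d$. We may therefore take $\sigma^2=C^dd!$. Finally,
$$\log d!\le K\log K=\log s-K\log\log\log s.\qquad∎$$

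## Appendix B. Proof of Theorem 1

### B.1. Algorithm 1

Let $f_{ij}(t)=I_{ij}(2-\psi(X_{ij};t))(t-M^*_{ij})$, and let $\bar f_{ij}(t)$ be its mean.

**Step 1: The mean.** For all $t\in[\ell,L]$,
$$\bar f_{ij}(t)=(2-A_{ij}(t))(t-M^*_{ij})\ge|t-M^*_{ij}|-6L\delta_0.\tag{4}$$
Indeed, outside the interval $(M^*_{ij}e^{-\delta_0},M^*_{ij})$, Lemma 1(b) gives $\bar f_{ij}(t)\ge|t-M^*_{ij}|$. Inside it, $2-A_{ij}(t)\le5$ and $|t-M^*_{ij}|\le L\delta_0$.

**Step 2: The iterates.** We have $M^*\in\mathcal W$ and $\|\Psi(W)\|\le G$ on $\mathcal W$. Projection does not increase the distance to $M^*$, so
$$\|W^{k+1}-M^*\|^2\le\|W^k-M^*\|^2-2\kappa\operatorname{avg}f_{ij}(W^k_{ij})+\kappa^2G^2.$$
Summing over $k$ gives $\frac1m\sum_k\operatorname{avg}f_{ij}(W^k_{ij})\le LG/\sqrt m$. Since $\mathbb EG^2\le1+\sigma^2/p_O$, the right side has mean at most $2L\eta$.

**Step 3: The noise.** On $[\ell,L]$, the function $f_{ij}$ is Lipschitz with constant $(1+L)I_{ij}\Lambda(X_{ij})$. Symmetrization, contraction and Lemma 3 give
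$$\mathbb E\sup_{W\in\mathcal W}\operatorname{avg}(\bar f_{ij}-f_{ij})(W_{ij})\le2(1+L)\cdot L\sqrt r\cdot\frac{6\sigma}{\sqrt{mp_O}}=C\eta.$$

Combining the three steps with convexity of the absolute value yields
$$\mathbb E\operatorname{avg}|\hat M-M^*|\le6L\delta_0+C\eta=O(\mathcal R).\tag{5}$$
The logarithm is $1/\ell$-Lipschitz on $[\ell,L]$, so part (a) follows. ∎

### B.2. Algorithm 2

Let $u=\log(M^*/\ell)$, so that $0\le u\le Nh$. Let $\Delta^k=\mathbb EZ^k$. In both ladders, $J\to\infty$ and $J\le K+1$. By (3), $\delta\sim2\mathcal R$, and so $h=o(\delta)$.

**Lemma 4.** *For either ladder and each $k$, there are deterministic matrices $\underline w^k,\overline w^k$ with the following properties.*

(i) *Entrywise,*
$$\mathbf 1\{u\ge kh+\delta+2h\}\le\underline w^k\le\mathbf 1\{u\ge kh+\delta\},\qquad\mathbf 1\{u\ge kh\}\le\overline w^k\le\mathbf 1\{u\ge kh-2h\}.$$

(ii) *We have $\underline w^k\in\mathcal K_{k,1}$. If $w\in\mathcal K_{k,b}$, then its repair $w^\sharp=\max(\underline w^k,\min(w,\overline w^k))$ lies in $\mathcal K_{k,b+1}$.*

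(iii) *For $b\le J$, we have $\mathbb E\sup_{w\in\mathcal K_{k,b}}\langle w,Z^k-\Delta^k\rangle\le e^{CK}\eta$.*

*Proof.* The entries of $Z^k$ have second moment at most $\sigma^2/p_O$.

*Convex ladder.* The rows of $M^*$ lie in a sup-norm ball of radius $L$, in a space of dimension at most $r$. By comparing volumes, a maximal $\ell h$-separated set of rows has at most $\Gamma$ members. Replace each row by its nearest member and take logarithms as in the definition of $u$. This gives a matrix $\tilde u$ with at most $\Gamma$ distinct rows and $|\tilde u-u|\le h$. Set
$$\underline w^k=\mathbf 1\{\tilde u\ge kh+\delta+h\},\qquad\overline w^k=\mathbf 1\{\tilde u\ge kh-h\}.$$
Then (i) holds. The binary matrices $\underline w^k$ and $\overline w^k-\underline w^k$ have rank at most $\Gamma$, and hence max-norm at most $\Gamma$. Since $w^\sharp=\underline w^k+(\overline w^k-\underline w^k)\circ w$,
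$$\gamma_2(w^\sharp)\le\Gamma+\Gamma(2\Gamma)^b\le(2\Gamma)^{b+1},$$
which proves (ii). Lemma 3 bounds the expectation in (iii) by $6(2\Gamma)^J\eta$, and $J\log(2\Gamma)\le CK$.

*General ladder.* Set $\underline w^k=\varphi_{kh+\delta}(M^*)$ and $\overline w^k=\varphi_{kh-h}(M^*)$. Then (i) and (ii) hold by construction.

For (iii), let $\mathfrak R(\mathcal K)=\mathbb E\sup_{w\in\mathcal K}\langle w,\xi\circ Z^k\rangle$. Contraction and Lemma 3 give $\mathfrak R(\varphi_v(\mathcal W))\le6L\eta/(\ell h)$ for every $v$. The maximum and minimum of $x,y$ equal $\frac12(x+y)\pm\frac12|x-y|$. By contraction, the set of entrywise maxima (or minima) of pairs from $\mathcal K\times\mathcal K'$ therefore has complexity at most $\mathfrak R(\mathcal K)+\mathfrak R(\mathcal K')$. By induction,
$$\mathfrak R(\mathcal K_{k,b})\le(2b-1)\,6L\eta/(\ell h).$$
Symmetrization gives (iii). ∎

**Step 1: Repairs increase the value.** At an entry where $w^\sharp>w$, we have $\underline w^k>0$, so $u\ge kh+\delta$. Lemma 1(a) then gives $\Delta^k\ge qP(e^\delta)-1-\epsilon=\epsilon$. At an entry where $w^\sharp<w$, we have $\overline w^k<1$, so $u<kh$ and $\Delta^k\le-\epsilon$. Thus
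$$\epsilon\operatorname{avg}|w^\sharp-w|\le\langle w^\sharp-w,\Delta^k\rangle.$$

Let $V_{k,b}=\max_{w\in\mathcal K_{k,b}}\langle w,\Delta^k\rangle$. Comparing $\hat w^{k,b}$ with a fixed maximizer shows that $\mathbb E\langle\hat w^{k,b},Z^k\rangle\ge V_{k,b}$. By (iii), $\mathbb E\langle\hat w^{k,b},\Delta^k\rangle\ge V_{k,b}-e^{CK}\eta$. By (ii), the repair of $\hat w^{k,b}$ has value at most $V_{k,b+1}$. Hence
$$\epsilon\,\mathbb E\operatorname{avg}|(\hat w^{k,b})^\sharp-\hat w^{k,b}|\le V_{k,b+1}-V_{k,b}+e^{CK}\eta.\tag{6}$$

**Step 2: The total gain is small.** Since $\underline w^k\in\mathcal K_{k,1}$,
$$V_{k,J+1}-V_{k,1}\le\operatorname{avg}\big((\Delta^k)_+-\underline w^k\circ\Delta^k\big).$$
By (i), the summand vanishes unless $0\le u-kh<\delta+2h$. In that range it is at most
$$|\Delta^k|\le P(e^{\delta+2h})+2\le C.$$
The last bound holds because $\delta+2h$ is $O(1/d)$ in $\mathcal C$, and is $O(1/d^2)$ in $\mathcal T$, where (2) applies. Each entry is in that range for at most $\delta/h+3$ values of $k$. Therefore
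$$h\sum_k(V_{k,J+1}-V_{k,1})\le C(\delta+3h).\tag{7}$$

**Step 3: The repaired estimate is accurate.** Define $u^\sharp$ in the same way as $\hat u$, using the repaired matrices. Each repair lies between $\underline w^k$ and $\overline w^k$. Counting thresholds in (i) gives, for every $b$,
$$u-\delta-3h\le h\sum_k(\hat w^{k,b})^\sharp\le u+2h.$$
So $|u^\sharp-u|\le\delta/2+3h$ at every entry. Multiply (6) by $h/(\epsilon J)$, sum over $k$ and $b$, and use (7). This bounds $\mathbb E\operatorname{avg}|\hat u-u^\sharp|$ and gives
$$\mathbb E\operatorname{avg}\Big(|\hat u-u|-\frac\delta2\Big)_+\le3h+\frac{C(\delta+3h)}{\sqrt J}+Nh\sqrt J\,e^{CK}\eta=o(\delta).$$
Hence $\mathrm{err}(\hat M)\le(1+o(1))\delta/2=(1+o(1))\mathcal R$. Markov's inequality gives the second comment after Theorem 1. ∎

## Appendix C. Proof of Proposition 1

**Lemma 5.** *For every large integer $D$, each class contains two single-entry models with demands $\ell\le M_0<M_1=L$ whose sales laws satisfy $\mathrm{TV}(F_0,F_1)\le C^D/D!$. The ratio $y=M_1/M_0$ equals*
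$$q^{-1/D}\ \text{ in }\mathcal C,\qquad\cosh^2\frac{\operatorname{artanh}\sqrt p}{D}\ \text{ in }\mathcal T,\qquad1+\frac{p(1-a)}{4}\rho^{-D}\ \text{ in }\mathcal T_a.$$
*In $\mathcal T_a$, their probabilities of no anomaly satisfy $q_0\ge q_1$.*

*Proof.* In each case $y\to1$, so $M_0=L/y\ge\ell$ for large $D$.

*Censoring.* Let $F_0=\operatorname{poi}(\cdot\,;M_0)$, with no anomalies, and let $f=\operatorname{poi}(\cdot\,;L)$. The ratio $F_0/f$ is decreasing, and is at least $q$ on $\{0,\dots,D\}$. Therefore
$$\zeta:=\sum_x(qf-F_0)_+\le\mathbb P(\mathrm{Poisson}(L)>D)\le L^D/D!.$$
The function $H=(F_0-qf)_+/(p+\zeta)$ is a probability mass function. It is stochastically dominated by $f$, because $H/f$ is non-increasing. Take $F_1=qf+pH$. Then $F_1-F_0=(qf-F_0)_+-\zeta H$, so $\mathrm{TV}(F_0,F_1)\le\zeta$.

*Outages.* A Poisson mixture whose rate lies in $[0,L]$ and has moments $\mu_k$ has mass function
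$$F(x)=\frac1{x!}\sum_{k\ge0}\frac{(-1)^k}{k!}\mu_{x+k}.\tag{8}$$
If two such mixtures share their first $D$ moments, their distance is at most $\sum_{k>D}(2L)^k/k!\le C^D/D!$. We will use rates $M_0z$, with $z\sim\nu_0$ and $\tau=z$ in model 0, and with $z\sim\nu_1$ and $\tau=z/y$ in model 1. It suffices to match $D$ moments of $\nu_0$ and $\nu_1$.

Let $z_k=\cos^2(k\pi/2D)$ for $0\le k\le D$, and let $\lambda_k(\cdot)$ be the Lagrange basis polynomials at these nodes. For any $v>1$, the sign of $\lambda_k(v)$ is $(-1)^k$, and $\lambda_0(v)\ge1$. By (1), $S_D(z_k)=\mathbf 1\{k\text{ even}\}$. Interpolating $S_D$ and the constant $1$ gives
$$\sum_{k\text{ even}}\lambda_k(v)=S_D(v),\qquad\sum_{k\text{ odd}}|\lambda_k(v)|=S_D(v)-1.\tag{9}$$
Our choice of $y$ has $S_D(y)=1/q$. Writing $\mathsf e_z$ for a unit mass at $z$, set
$$\nu_0=q\sum_{k\text{ even}}\lambda_k(y)\,\mathsf e_{z_k},\qquad\nu_1=q\,\mathsf e_y+q\sum_{k\text{ odd}}|\lambda_k(y)|\,\mathsf e_{z_k}.$$
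These are probability measures by (9). Their first $D$ moments agree, because interpolation is exact in degree at most $D$. Both models have $\mathbb P(\tau=1)\ge q$.

*Long outages.* Extrapolate to $y$ from the nodes $1,az_0,\dots,az_D$. The node $1$ has weight $\lambda_*=\prod_k\frac{y-az_k}{1-az_k}\ge1$, and the node $az_k$ has weight $\frac{y-1}{az_k-1}\lambda_k(y/a)$. By (1) and (2), for large $D$,
$$S_D(y/a)\le\rho^D\Big(1+\frac{y-1}{1-a}\Big)^D\le2\rho^D.$$
By (9), the weights at the nodes $az_k$ have absolute sum at most $2\frac{y-1}{1-a}S_D(y/a)\le p$. Let $\omega_+$ and $\omega_-$ be their positive and negative parts, viewed as measures on $[0,a]$.

The measures $\lambda_*\mathsf e_1+\omega_+$ and $\mathsf e_y+\omega_-$ share their moments of orders $0,\dots,D+1$. Their common mass is at most $1+p$. Normalize them to obtain $\nu_0$ and $\nu_1$. Then $q_0\ge q_1\ge1/(1+p)\ge q$. ∎

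*Proof of Proposition 1.* Fix $\varepsilon>0$ and take $D=\lceil(1+\varepsilon)K\rceil$. Then $C^D/D!=s^{-1-\varepsilon+o(1)}$.

Split the columns into $r$ blocks of size at most $2m/r$. For each row and block, draw an independent fair bit. Use the corresponding model of Lemma 5 at all entries of that row and block. The resulting demand matrix has rank at most $r$.

Changing one bit changes the law of the data by at most $2s\,\mathrm{TV}(F_0,F_1)=o(1)$ in total variation. The two possible log-demands differ by $\log y$. By Le Cam's two-point bound, the Bayes error at each entry is at least $\frac12(1-o(1))\log y$. Substitute the values of $y$ and let $\varepsilon\downarrow0$. ∎

## Appendix D. Detection

Each fold is a sample with observation probability $p_O/2$, which changes $K$ by $o(1)$. Given that $(i,j)$ lies in one fold, estimates from the other fold are independent of $(X_{ij},\tau_{ij})$. Their law is the original law conditioned on that other fold missing $(i,j)$, an event of probability at least $1/2$. This conditioning therefore at most doubles any expected error.

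### D.1. Proof of Corollary 1

Write $M=M^*_{ij}$. The likelihood ratio of anomalous to normal sales at $x$ is
$$\mathbb E\big(\tau_{ij}^xe^{M(1-\tau_{ij})}\mid\tau_{ij}<1\big).$$
It is non-increasing in $x$ and at most $e^L$. By the Neyman–Pearson lemma, $\pi_M$ is most powerful at level $\alpha$.

Any two lower-tail tests are pointwise ordered, and $\pi_t$ has mean $\alpha$ under $\mathrm{Poisson}(t)$. Therefore
$$\sum_x|\pi_t(x)-\pi_M(x)|\operatorname{poi}(x;M)=\Big|\sum_x\pi_t(x)\big(\operatorname{poi}(x;M)-\operatorname{poi}(x;t)\big)\Big|\le|t-M|.$$
The false positive rates of $\pi_t$ and $\pi_M$ thus differ by at most $|t-M|$. Their true positive rates, where defined, differ by at most $e^L|t-M|$. Take $t=\hat M_{ij}$ and apply (5). ∎

### D.2. Proof of Theorem 2

Constants here may also depend on $r$. Let $\mu_k=\mathbb E(X)_k$ and $F_{ij}(x)=\mathbb P(X_{ij}=x)$.

**Step 1: Moments and probabilities.** For $k\ge1$,
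$$\mathbb E\tau_{ij}^k=\int_0^1kv^{k-1}\,\mathbb P(\tau_{ij}>v)\,dv.$$
This is an average of matrices of max-norm at most $\sqrt r$. Since $\mu_{k,ij}=(M^*_{ij})^k\,\mathbb E\tau_{ij}^k$, we get $\gamma_2(\mu_k)\le\sqrt r(L\sqrt r)^k$, which also holds for $k=0$. By (8), $\gamma_2(F(x))\le\sqrt r\,e^{2L\sqrt r}$.

So each projection in Section 3.3 is onto a convex set that contains its target. If $\hat\Theta$ is the projection of an unbiased estimate $Z$ of such a target $\Theta$, then $\|\hat\Theta-\Theta\|^2\le\langle\hat\Theta-\Theta,Z-\Theta\rangle$. By Lemmas 2 and 3, the right side has mean at most $e^{CK}\eta$. Also, $\mathbb P(X_{ij}>\log s)\le\mathbb Ee^{X_{ij}}/s\le C/s$. It follows that
$$\mathbb E\operatorname{avg}\Big(\sum_{k\le d}|\hat\mu_k-\mu_k|+\sum_x|\hat F(x)-F(x)|\Big)\le e^{CK}\sqrt\eta.\tag{10}$$

**Step 2: Anomaly probabilities.** Put $y=M^*_{ij}/\hat M_{ij}$, and let $\nu_{ij}$ be the law of $\tau_{ij}$. If $\hat\mu_k$ is replaced by $\mu_k$, the estimate $\hat q_{ij}$ becomes
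$$\tilde q_{ij}=\Big[\int Q(\tau y)\,d\nu_{ij}(\tau)\Big].$$
Moreover, $|\hat q_{ij}-\tilde q_{ij}|\le C^d\sum_{k\le d}|\hat\mu_{k,ij}-\mu_{k,ij}|$.

Suppose that $|y-1|\le d^{-2}$. By (1), $Q(y)=\prod_k\big(1+\frac{y-1}{1-a\zeta_k}\big)$, so $|Q(y)-1|\le Cd|y-1|$. By (2), $0\le Q(\tau y)\le12\rho^{-d}$ for $\tau\le a$. If instead $|y-1|>d^{-2}$, then $|\tilde q_{ij}-q_{ij}|\le1\le d^2|y-1|$. In both cases,
$$|\tilde q_{ij}-q_{ij}|\le Cd^2|y-1|+12\rho^{-d}.$$
Together with (5) and (10), this gives $\mathbb E\operatorname{avg}|\hat q_{ij}-q_{ij}|=O(K^2\rho^{-K})$.

**Step 3: Decisions.** Define $g_{ij}$ in the same way as $\hat g_{ij}$, using the true quantities. Flagging the count $x$ changes the expected cost at an observed entry by $g_{ij}(x)$. The optimal detector therefore flags when $g_{ij}(X_{ij})\le0$.

Our detector loses $|g_{ij}(x)|$ at each count where the two rules disagree. At those counts, $|g_{ij}(x)|\le|\hat g_{ij}(x)-g_{ij}(x)|$. Its regret is thus at most
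$$2\,\mathbb E\operatorname{avg}\sum_x|\hat g(x)-g(x)|\le C\,\mathbb E\operatorname{avg}\Big(|\hat q_{ij}-q_{ij}|+|\hat M_{ij}-M^*_{ij}|+\sum_x|\hat F_{ij}(x)-F_{ij}(x)|\Big).$$
This is $O(K^2\rho^{-K})$. ∎

### D.3. Proof of Proposition 2

Take two single-entry outage models, indexed by $b\in\{0,1\}$. In model $b$, the probability of no anomaly given zero sales is
$$f_b=q_be^{-M_b}/F_b(0),\qquad\text{where }F_b(0)\ge e^{-L}.$$
Suppose that $f_0>f_1$. As in the lower bound of FLP, set $c^{(1)}=(f_0+f_1)/2$ and $c^{(0)}=1-c^{(1)}$ at every entry. Flagging a zero in model 0, or failing to flag one in model 1, then incurs conditional regret $(f_0-f_1)/2$. Conditional regret is non-negative at every other count.

Assign models to entries using fair bits. Let $\mathbb P_b$ be the law of the data given that $(i,j)$ is observed and follows model $b$. The Bayes regret is at least $c(f_0-f_1)$, provided that at every entry
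$$\mathbb P_0(X_{ij}=0,\text{ flag})+\mathbb P_1(X_{ij}=0,\text{ no flag})\ge e^{-L}-o(1).\tag{11}$$
Condition (11) holds whenever $\mathrm{TV}(\mathbb P_0,\mathbb P_1)=o(1)$.

(a) Use the pair for $\mathcal T_a$ from Lemma 5. Since $q_0\ge q_1\ge q$,
$$q_0e^{-M_0}-q_1e^{-M_1}\ge qe^{-L}(M_1-M_0)\ge c\rho^{-D}.$$
Also, $|F_0(0)-F_1(0)|\le C^D/D!$. Hence $f_0-f_1\ge c\rho^{-D}$ for large $D$.

Draw one independent bit per store, so that demand and outage laws both have rank at most one. With $D=\lceil(1+\varepsilon)K\rceil$,
$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le(1+rs)\,C^D/D!=o(1).$$
The regret is therefore at least $c\rho^{-D}$. Let $\varepsilon\downarrow0$.

(b) Use the same pair with a single bit for the whole matrix. Put $s'=nmp_O$ and $D=\lceil2\log s'/\log\log s'\rceil$. Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le(1+s')C^D/D!=o(1)$, and $c\rho^{-D}=(s')^{-o(1)}$.

(c) Let both demands equal $L$. Let model 0 have no anomalies, and let model 1 have $\tau=\tau_0<1$ with probability $p$. Then $f_0=1$ and $f_1\le q$.

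Without the low-rank condition, take $\tau_0=0$ and draw an independent bit at each entry. The other entries carry no information about the bit at $(i,j)$. The left side of (11) is then at least $\min_bF_b(0)\ge e^{-L}$.

In $\mathcal T$, use a single bit and $\tau_0=1-(nm)^{-2}$. Then $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le L/(nm)=o(1)$. In both cases the regret is at least a constant. ∎
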